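# Viterbi Training with Extra Hidden States: The Rate of Approach to Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the gap between the optimal objectives of Viterbi Training (VT) and Maximum Likelihood (ML) estimation can be closed by giving the trial model more hidden states. For a generic hidden Markov source it cannot: with $K$ trial states the gap is positive and decays as a power of $K$. We determine this power for almost every two-state source, and for an open class of sources with any number of states. It equals $2/D_1$, where $D_1$ is the order-one quantization dimension of the Blackwell measure. In the second class it is given by a generating function of the *second* eigenvalues of transfer matrices. There, apart from a degenerate case, the optimal Viterbi model beats every $K$-state predictor by a power of $K$.

## 1 Introduction

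The parameters of a hidden Markov model (HMM) are usually fitted in one of two ways. ML estimation scores a trial model by the probability it gives to the data, summed over hidden paths. VT keeps only the largest term of this sum [2]. It is cheaper, but in general inconsistent [3].

Allahverdyan and Galstyan [1] described the two objectives as a free energy $F_\beta$ at inverse temperatures $\beta=1$ and $\beta=\infty$. For a three-state model with one unambiguous symbol they found $\min F_\infty=\min F_1$, with sparse minimizers, and interpreted this as an automatic Occam's razor. In their example the equality requires more free parameters than the data can determine. Spare parameters can always be supplied by adding hidden states. Does VT then become exact? If not, how many states does a given accuracy cost?

Earlier results do not answer this. Merhav and Ephraim [4] bound the difference between the two objectives by $\ln K$ per observation, which grows with the number $K$ of states. Bell and Smertnig [5] characterize exact representation by automata with one path per word, but give no rates. The closest work is by Marzen and Crutchfield [6]; see also [7]. They coarse-grain the Blackwell measure [8], the law of the posterior of the hidden state given the past, and bound the number of predictive features by its box dimension. Such constructions use only the past, whereas a Viterbi path also depends on the future. We know of no earlier lower bound valid for all $K$-state trial models.

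We study the gap $\Delta(K)$ between the best $K$-state value of $F_\infty$ and the entropy rate, which ML attains as soon as $K$ reaches the true number of states. We find the following.

- For a generic source, $\Delta(K)$ lies between two powers of $K$ (Theorem 1). Hence VT prefers a larger model to any given finite one.
- For an open class of sources of any size, the exponent is determined by an explicit generating function. Apart from a degenerate case, it is strictly larger than the exponent of finite-state predictors (Theorem 2).
- For almost every two-state source, $\Delta(K)$ has the exponent of the *square of the mean* error in quantizing the posterior with $K$ points (Theorem 3). Predictors are governed by the mean square error instead.

All three statements hold at every $\beta>1$.

## 2 Hidden Markov Process

The source is a stationary Markov chain on $L\ge2$ states, with transition matrix $\mathbb P$ and stationary row vector $p$. It emits symbols $x\in\{1,\dots,M\}$, $M\ge 2$, with probabilities $\pi(x|s)$. **Throughout, all entries of $\mathbb P$ and $\pi$ are positive and $\mathbb P$ is invertible.** The observed process is $X$ and its entropy rate is $h$.

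The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Put $T_x=\mathbb P\,\mathrm{diag}\,\pi(x|\cdot)$. For a word $w=w_1\cdots w_n$ put $T_w=T_{w_1}\cdots T_{w_n}$, so that $P(w)=pT_w\mathbf 1$. The forward and backward filters are
$$a(u)=pT_u/P(u),\qquad b(v)=T_v\mathbf 1/P(v).$$
They lie in the simplices $\{a\ge0:a\mathbf 1=1\}$ and $\{b\ge0:pb=1\}$, and are updated by
$$f_w(a)=\frac{aT_w}{aT_w\mathbf 1},\qquad g_w(b)=\frac{T_wb}{pT_wb}.$$
For nonempty $w$ all entries of $T_w$ are $\asymp P(w)$. Therefore
$$P(uv)=P(u)P(v)\,a(u)b(v)\asymp P(u)P(v).\tag{1}$$

Let $\wedge^2T$ be the matrix of $2\times2$ minors of $T$, and put $\rho(w)=\|\wedge^2T_w\|/P(w)^2$. The difference of two normalized vectors is a linear function of their exterior product, so $f_w$ and $g_w$ are $C\rho(w)$-Lipschitz. From (1), invertibility and Birkhoff's contraction theorem [9], there is $\theta<1$ with
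$$\rho(uv)\le C\rho(u)\rho(v),\qquad c^{|w|}\le\rho(w)\le C\theta^{|w|}.\tag{2}$$
Hence $\chi=-\lim n^{-1}\mathbb E\ln\rho(X_1^n)$ exists in $(0,\infty)$. The filters $A_t^*$ of the infinite past $X_{\le t}$ and $B_t^*$ of the infinite future $X_{>t}$ are also well defined. Since the chain mixes exponentially, events $E,E'$ separated by $n$ symbols satisfy
$$P(E\cap E')\le(1+C\theta^n)P(E)P(E').\tag{3}$$

We measure the dependence between past and future by the cross-ratio
$$\kappa(u,u';v,v')=\ln\frac{P(uv)P(u'v')}{P(uv')P(u'v)}.$$
With $a,a',b,b'$ the filters of $u,u',v,v'$, Eq. (1) gives
$$|\kappa|\asymp|(ab)(a'b')-(ab')(a'b)|=|(a\wedge a')(b\wedge b')|.\tag{4}$$

Call the source *minimal* if the vectors $a(u)$ span $\mathbb R^L$ and so do the vectors $b(v)$. For $L=2$ this says that the two states have different emission laws. For any $L$ it holds outside a proper algebraic set: a Vandermonde determinant verifies it when the numbers $\pi(1|s)$ are distinct and $\mathbb P$ is symmetric and close to the identity.

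## 3 Parameter Estimation

### 3.1 Maximum Likelihood and Viterbi Training

A trial HMM with $K$ states has transfer matrices $\hat T_x$, in which zeros are allowed. Its free energy per symbol is
$$F_\beta=-\lim_{N\to\infty}\frac1{\beta N}\,\mathbb E\ln\sum_{s_0,\dots,s_N}\ \prod_{t=1}^N\hat T_{X_t}(s_{t-1},s_t)^\beta .\tag{5}$$
For $\beta=\infty$ this means $F_\infty=-\lim N^{-1}\mathbb E\ln V(X_1^N)$, where $V(w)$ is the largest weight of a path emitting $w$. The limits exist by subadditivity. For a mixing trial chain they are the free energies of [1] divided by $N$.

Define
$$\Delta_\beta(K)=\inf F_\beta-h,\qquad \Delta(K)=\Delta_\infty(K),$$
with the infimum over all $K$-state trial models. It does not change if only positive trial models are allowed, since mixing in a fraction $\varepsilon$ of the uniform laws raises $F_\beta$ by at most $O(\varepsilon)$. It is nonincreasing in $K$.

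Every trial model has $F_1\ge h$, so $\Delta_1(K)=0$ for $K\ge L$. For $\beta>1$ and $y_i\ge0$ we have $(\max y_i)^\beta\le\sum y_i^\beta\le(\max y_i)^{\beta-1}\sum y_i$. This gives
$$(1-1/\beta)\,\Delta(K)\le\Delta_\beta(K)\le\Delta(K).\tag{6}$$
It therefore suffices to study $\beta=\infty$.

### 3.2 Finite-State Predictors

A predictor is a deterministic automaton whose states carry distributions for the next symbol. Let $\Delta_{\rm pr}(K)$ be the infimum, over $K$-state predictors, of the long-run mean logarithmic loss minus $h$. Recording the last symbol in the state turns a predictor into an HMM, so $\Delta(MK)\le\Delta_{\rm pr}(K)$.

Group the symbols into *blocks* of a fixed length $d$, so large that $f_z$ and $g_z$ are $\frac14$-Lipschitz for every block $z$. Count time in blocks. Given a finite codebook $\mathcal C$ in the simplex, the *rounded filter* $\hat A_t$ is the point of $\mathcal C$ nearest to $f_{z_t}(\hat A_{t-1})$, with a fixed rule for ties.

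Let $e_t$ be the size of this rounding, let $A_t$ be the unrounded filter started from $\hat A_0$, and let $\zeta_t=\mathrm{dist}(A_t^*,\mathcal C)$. The triangle inequality gives
$$\begin{aligned}|\hat A_t-A_t|&\le e_t+\tfrac14|\hat A_{t-1}-A_{t-1}|,\\ e_t&\le\zeta_t+\tfrac14|\hat A_{t-1}-A^*_{t-1}|,\\ |\hat A_t-A_t^*|&\le\zeta_t+\tfrac12|\hat A_{t-1}-A^*_{t-1}|.\end{aligned}\tag{7}$$
Consider the predictor that stores $\hat A_t$ and the unfinished block. Its probabilities are bounded away from zero, so its excess loss is at most quadratic in $|\hat A_t-A_t^*|$. Hence
$$\Delta_{\rm pr}(C|\mathcal C|)\le C\,\mathbb E\,\mathrm{dist}(A_0^*,\mathcal C)^2.\tag{8}$$

## 4 Generating Function

The mean quantization error of the Blackwell measure and its exponent are
$$W^+(K)=\min_{|\mathcal C|\le K}\mathbb E\,\mathrm{dist}(A_0^*,\mathcal C),\qquad \gamma^+=\liminf_{K\to\infty}\frac{-\ln W^+(K)}{\ln K}.\tag{9}$$
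Define $W^-$ and $\gamma^-$ in the same way from $B_0^*$. The number $D_1=1/\gamma^+$ is the upper quantization dimension of order one [10].

For $t\ge0$ let
$$\Lambda(s,t)=\lim_{n\to\infty}\Big[\sum_{|w|=n}P(w)^s\rho(w)^t\Big]^{1/n}.\tag{10}$$
At $t=0$ this is the generating function of [1], with equal true and trial parameters and argument $s-1$.

By (2), for $i=1,2$ the function $q\mapsto\Lambda(q,iq)$ is continuous and strictly decreasing. It equals $M$ at $q=0$ and is less than $1$ at $q=1$. We define $q_1,q_2\in(0,1)$ by
$$\Lambda(q_1,q_1)=1,\qquad\Lambda(q_2,2q_2)=1.$$
Equations of this form give the quantization dimensions of self-conformal measures [10, 11, 12].

## 5 Lower Bound on the Free Energy

### 5.1 A General Criterion

Given its present state, a trial model makes past and future independent. The state carries at most $\ln K$ nats. We show that any dependence which survives conditioning on this much information must be paid for in free energy.

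We use two standard facts. The first concerns the relative entropy $D$: for every event $E$,
$$\mu(E)\ln\frac1{\mu'(E)}\le D(\mu\|\mu')+\ln2.\tag{11}$$
The second is the Kolmogorov–Rogozin inequality [13]. Suppose that each of $k$ independent variables falls in any interval of length $r$ with probability at most $1-c_0$. Then their sum falls in any interval of length $B\ge r$ with probability at most $CB/(r\sqrt{c_0k})$.

**Proposition 1.** *Fix $\eta,c_0\in(0,1]$ and $C_0$. Let $K$ be large and $n=\lceil\ln^2K\rceil$. Let $G^\pm$ be sets of words of length $n$, and let $P(G^+),P(G^-),r\in[K^{-C_0},1]$. Write $P^\pm=P(\cdot\,|G^\pm)$. Suppose that for all laws $\mu^\pm$ with*
$$D(\mu^+\|P^+)+D(\mu^-\|P^-)\le(1+\eta)\ln K,\tag{12}$$
*independent words $u,u'\sim\mu^+$ and $v,v'\sim\mu^-$ satisfy $|\kappa(u,u';v,v')|\ge r$ with probability at least $c_0$. Then*
$$\Delta(K)\ge c\,r^2P(G^+)P(G^-)/\ln^5K.$$

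*Proof.* Let $N$ be the least multiple of $2n$ above $C_1\ln^5K/(r^2P(G^+)P(G^-))$. Suppose that some $K$-state model has $F_\infty-h\le1/N$. We obtain a contradiction when $C_1$ is large. The other constants below do not depend on $C_1$, once $K$ is large.

**Step 1: the log-ratio stays in a narrow strip.** For a word $x$ and a path $s$ put
$$\phi(i,j)=\ln P(x_{i+1}^j)-\sum_{i<t\le j}\ln\hat T_{x_t}(s_{t-1},s_t).$$
Let $\mu$ be the joint law of $X_1^N$ and its Viterbi path, with a fixed rule for ties.

Since $V$ is submultiplicative, $-\mathbb E\ln V(X_1^N)\le NF_\infty$. The entropy of $X_1^N$ is at least $Nh$. Hence $\mathbb E_\mu\phi(0,N)\le1$. Moreover, $\sum_{|w|=j-i}V(w)\le K$ gives $\mathbb E_\mu e^{-\phi(i,j)}\le K$.

By a union bound, with probability at least $0.95$ all the numbers $\phi(0,j)$ and $\phi(j,N)$ are at least $-\ln(40KN)$. The negative part of $\phi(0,N)$ has mean at most $\ln(1+K)$, so $\phi(0,N)\le C\ln K$ with probability at least $0.95$. By (1), $\phi(0,N)=\phi(0,j)+\phi(j,N)+O(1)$. Thus, with $B=C\ln K$, the event
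$$\mathcal E=\{|\phi(0,j)|\le B\text{ for all }j\le N\}$$
has $\mu(\mathcal E)\ge0.9$.

**Step 2: decoupling.** Divide time into slots of length $2n$. Call a slot *active* if its left half is in $G^+$ and its right half is in $G^-$. Let $t_1<\dots<t_J$ be the midpoints of the active slots and $u_i,v_i$ their halves. Put $t_0=0$ and $t_{J+1}=N$.

Let $Z$ record the positions $t_1,\dots,t_J$ and the states at these positions. Let the segment $Y_i$ consist of the symbols and states between $t_i$ and $t_{i+1}$. Define $\bar\mu$ by drawing $Z$ as under $\mu$, and then drawing the segments independently, each from its own conditional law given $Z$.

Let $Q$ be the law of the trial model with a uniform initial state. Under $Q$ the segments are independent given $Z$. Indeed, the path weight factorizes at the recorded states, and each remaining constraint imposed by $Z$ concerns a single segment. Among product laws, the product of the marginals minimizes relative entropy. Therefore
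$$D(\mu\|\bar\mu)\le D(\mu\|Q)=\mathbb E_\mu\phi(0,N)+\ln K\le1+\ln K.$$

**Step 3: many slots satisfy (12).** By (1), each slot is active with conditional probability at least $cP(G^+)P(G^-)$ given the earlier slots. So $J\ge cC_1r^{-2}\ln^3K$ with probability tending to one.

Given the positions, the recorded states take at most $K^J$ values. Outside an event of probability $2^{-J}$, their realized value has conditional probability at least $(2K)^{-J}$. Call $Z$ *good* if this property and the bound on $J$ both hold. Then $\mu(Z\text{ good})\ge0.9$.

Apply (1) at the ends and midpoints of the active slots. Given the positions, the words $(u_i,v_i)_{i\le J}$ have density at most $C^J$ with respect to $(P^+\otimes P^-)^{\otimes J}$. Given a good $Z$, the density is therefore at most $(CK)^J$. Relative entropy with respect to a product law is superadditive, so the conditional laws $\mu_i^+$ of $u_i$ and $\mu_i^-$ of $v_i$ satisfy
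$$\sum_{i\le J}\big[D(\mu_i^+\|P^+)+D(\mu_i^-\|P^-)\big]\le J\ln(CK).$$
At least $\eta J/4$ indices thus satisfy (12). Among them *select* $cJ$ indices in $[2,J-1]$, at mutual distance at least three.

**Step 4: a random walk leaves the strip.** By (1) and (2),
$$\phi(0,t_j)=\sum_{0\le i<j}\phi(t_i,t_{i+1})+\sum_{1\le i<j}\ln\big(a(u_i)b(v_i)\big)+O(N\theta^n),\tag{13}$$
and $N\theta^n\to0$.

Work under $\bar\mu$. Condition on a good $Z$ and on all segments other than the pairs $(Y_{i-1},Y_i)$ with $i$ selected. For selected $i$, let $\xi_i$ be the sum of the terms in (13) that involve $Y_{i-1}$ or $Y_i$. These variables are independent. The value $\phi(0,t_{i+2})$ equals their partial sum up to $i$, plus a number fixed by the conditioning, plus $o(1)$.

Only one term of $\xi_i$ involves both segments. So for independent copies $Y,Y'$ of $Y_{i-1}$ and $\tilde Y,\tilde Y'$ of $Y_i$,
$$\xi_i(Y,\tilde Y)+\xi_i(Y',\tilde Y')-\xi_i(Y,\tilde Y')-\xi_i(Y',\tilde Y)=\kappa(u,u';v,v'),$$
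where $u,u'\sim\mu_i^+$ and $v,v'\sim\mu_i^-$ are independent. Suppose an interval of length $r/3$ contained $\xi_i$ with probability above $1-c_0/4$. All four values would then lie in it with probability above $1-c_0$, contrary to the hypothesis.

By the Kolmogorov–Rogozin inequality, a sum of $k_0=\lceil CB^2/r^2\rceil$ of the $\xi_i$ lies in a given interval of length $4B+1$ with probability at most $\frac12$. On $\mathcal E$, the sum of each successive group of $k_0$ lies in such an interval. There are at least $cC_1\ln K$ groups. Hence
$$\bar\mu(\mathcal E,\ Z\text{ good})\le K^{-cC_1},\qquad\mu(\mathcal E,\ Z\text{ good})\ge0.8.$$
For large $C_1$ this contradicts (11) and Step 2. ∎

### 5.2 Two Consequences

**Theorem 1.** *For every minimal source and every $K$,*
$$cK^{-C}\le\Delta(K)\le CK^{-2/(L-1)}.$$

*Proof.* The upper bound is (8) with a uniform grid.

For the lower bound we first show that, for every unit vector $y$, $j\ge1$ and $n\ge Cj$,
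$$P\big(|a(X_1^n)y|<c^j\big)\le2^{-j}.\tag{14}$$
The span of the support of $A_0^*$ contains its mean $p$ and is invariant under each $T_x$. By minimality it is $\mathbb R^L$. So there are words $z_1,\dots,z_L$ of equal length whose maps $f_{z_i}$ send the simplex close to $L$ linearly independent points. For every vector $y'$, one of these words satisfies $|f_{z_i}(a)y'|\ge c|y'|$ for all $a$.

Read $X_1^n$ from the right in pieces of that length, and let $w$ be the suffix already read. With conditional probability at least $c$, the next piece is the word suited to $y'=T_wy$. In that case $|a(X_1^n)y|\ge c|T_wy|\ge c^{1+|w|}$. This proves (14). The same argument applies to $b$.

Apply Proposition 1 with $\eta=1$ and $G^\pm$ the set of all words, and take $j=\lceil5\log_2K\rceil$. By (11), each event in (14) has probability at most $\frac12$ under laws satisfying (12).

Given $u$ and $v$, choose a unit vector $y$ with $ay=0$. With probability at least $\frac12$ we have $|a'y|\ge c^j$, and then the row vector $(ab)a'-(a'b)a$ has norm at least $c^{j+1}$. With further probability at least $\frac12$, its product with $b'$ has modulus at least $c^{2j+1}$. By (4), the hypothesis holds with $c_0=\frac14$ and $r=K^{-C}$. Small $K$ follow by monotonicity. ∎

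For sharp exponents the sets $G^\pm$ must consist of rare words.

**Lemma 2.** *Let $m>1$ and $0<\omega,r<1$. Suppose that for every $k$ and all $n\ge Ck$ there are sets $G^\pm$ of words of length $n$, and nonnegative functions $\delta^\pm$ on their pairs, such that:*

1. *$P(G^\pm)\ge(m\omega)^k$;*
2. *$|\kappa(u,u';v,v')|\ge c\,\delta^+(u,u')\,\delta^-(v,v')$;*
3. *$P^\pm\{u':\delta^\pm(u,u')<r^j\}\le m^{-j}$ for all $u\in G^\pm$ and $1\le j\le k$.*

*Then $\Delta(K)\ge K^{-2\sigma-o(1)}$, where $\sigma=\dfrac{-\ln(\omega r)}{\ln m}-1$.*

*Proof.* Put $k=\lceil(1+\eta)((1+\eta)\ln K+\ln2)/\ln m\rceil$. Given laws satisfying (12), put
$$j^\pm=\big\lceil(1+\eta)\big(D(\mu^\pm\|P^\pm)+\ln2\big)/\ln m\big\rceil.$$
Then $j^\pm\le k$ and $j^++j^-\le k+C$. By (11) and condition 3, $\delta^\pm\ge r^{j^\pm}$ with probability at least $\eta/(1+\eta)$.

So $|\kappa|\ge cr^k$ with probability at least $\eta^2/(1+\eta)^2$. Proposition 1 gives $\Delta(K)\ge c(m\omega r)^{2k}/\ln^5K$. Let $\eta\to0$. ∎

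## 6 Upper Bound on the Free Energy

### 6.1 From Weighted Automata to Trial Models

Let $U_x$ be nonnegative $K'\times K'$ matrices and $U=\sum_xU_x$. Take $\lambda$ above the spectral radius of $U$ and put $y=\sum_{j\ge0}\lambda^{-j}U^j\mathbf 1$, so that $y>0$ and $Uy\le\lambda y$.

The weights $U_x(s,s')y_{s'}/(\lambda y_s)$ have sum at most one over $(x,s')$. Increase them until the sum is one, and record the last symbol in the state. This gives an HMM with $MK'$ states. It follows that
$$\Delta(MK')+h\le\ln\mathrm{spr}(U)-\liminf_{N\to\infty}\frac1N\mathbb E\ln\big(\text{largest $U$-weight of a path reading }X_1^N\big).\tag{15}$$
An automaton that reads blocks of $d$ symbols can be made to read single symbols at the cost of a constant factor in its size.

### 6.2 Switching Between the Two Filters

The probability of a word can be computed with the forward filter on one part and the backward filter on the rest. We let the state hold whichever filter is at present rounded more accurately. The squared error is then at most the product of the two errors, and these are nearly independent. Combining a left-to-right with a right-to-left automaton goes back to Schützenberger [14]. Here only one of the two may be stored at a time.

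**Proposition 3.** *For every source,*
$$\Delta(K)\le K^{-\min(\gamma^++\gamma^-,\ 2\chi/h)+o(1)}.$$

*Proof.* Fix $\eta\in(0,\chi)$. Let each codebook $\mathcal C^\pm$ consist of a minimizer for $W^\pm(K)$ and a uniform grid of at most $K$ points.

**Step 1: anchors.** Put $k=\lfloor\ln K/(d(h+\eta))\rfloor$. Call a string of $k$ blocks *typical* if
$$\prod_iP(z_i)\ge1/K,\qquad\prod_iC\rho(z_i)\le e^{-kd(\chi-\eta)},$$
with $C\ge1$ the constant in (2). There are at most $K$ typical strings, and each has $\rho\le CK^{-(\chi-\eta)/(h+\eta)}$. Fix $d$ large. By the ergodic theorem a string is then typical with probability tending to one.

Put $R=\lceil\ln^2K\rceil$. Divide time into *periods* of $n=Rk+2$ blocks: one spacer block, $R$ strings, and one reserve block. The *anchor* of a period is its first typical string, or the reserve block if there is none. By (1), the latter case has probability at most $2^{-R}$.

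**Step 2: the switching time.** Let $w,w'$ be consecutive anchors and $z_1,\dots,z_\ell$ the blocks between them, so $1\le\ell\le2n$. Run the rounded forward filter from $\hat A_0=a(w)$. Run the rounded backward filter from $\hat B_\ell=b(w')$, obtaining $\hat B_t$ by rounding $g_{z_{t+1}}(\hat B_{t+1})$. Let $e_t^\pm$ be the rounding errors.

Let $E_t^+$ be the least power of two that is at least $\max(2^{-R},e_1^+,\dots,e_t^+)$. Define $E_t^-$ likewise from $e_t^-,\dots,e_{\ell-1}^-$. Then $E^+$ is nondecreasing, $E^-$ is nonincreasing, and $E_0^+=E_\ell^-=2^{-R}$.

Let $\tau$ be the largest $t\le\ell-1$ with $E_t^+\le E_t^-$. Give the word $z_1\cdots z_\ell w'$ the weight
$$\prod_{t\le\tau}\big(\hat A_{t-1}T_{z_t}\mathbf 1\big)\cdot\big(\hat A_\tau T_{z_{\tau+1}}\hat B_{\tau+1}\big)\cdot\prod_{t\ge\tau+2}\big(pT_{z_t}\hat B_t\big)\cdot P(w').\tag{16}$$
With unrounded filters this product telescopes to $P(z_1\cdots z_\ell w'\mid w)$, for any $\tau$.

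**Step 3: the automaton.** A state has a control part and a register. The control part stores the position in the period, a guess of the anchor's position, and the block counts of the current string. These counts decide typicality, so a wrong guess is rejected by the end of the period. The control part takes $(\ln K)^{O(1)}$ values.

The register holds $(\hat A_t,E_t^+)$ for $t\le\tau$ and $(\hat B_t,E_t^-)$ for $t>\tau$. From the start of an anchor to its end, it holds the anchor itself, which stands for the pairs at $t=\ell$ and at the next $t=0$. There are four kinds of move.

- A forward move is allowed if the new pair is the update of the old pair.
- A backward move is allowed if the old pair is the update of the new pair.
- A switch leads from a forward pair at $t$ to a backward pair at $t+1$. These pairs and the block determine $E_t^\pm$ and $E_{t+1}^\pm$. The switch is allowed if $E_t^+\le E_t^-$, and either $t+1=\ell$ or $E_{t+1}^+>E_{t+1}^-$.
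- Within an anchor, the input is checked against the register.

The moves carry the factors of (16). There are $K^{1+o(1)}$ states.

Between two verified anchors there is exactly one path. The left anchor forces the forward pairs, the right anchor forces the backward pairs, and monotonicity forces the switch to occur at $\tau$.

**Step 4: the error in one period.** Let $w'$ be the anchor of period $i$. Let $\xi_i$ be the logarithm of (16), minus the log-probability of $z_1\cdots z_\ell w'$ given all preceding symbols from the start of period $i-2$. The sequence $(\xi_i)$ is stationary, and $\xi_i$ depends only on periods $i-2,i-1,i$.

The logarithms of the factors in (16) are Lipschitz in the filters. By (7) and the choice of $\tau$, the filter used at time $t$ has error at most $C\min(E_t^+,E_t^-)$. Conditioning on the symbols before $w$ changes the log-probability by $O(\rho(w))$. Thus
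$$|\xi_i|\le C\rho(w)+Cn\max_t\min(E_t^+,E_t^-).$$
The grids ensure $E_t^\pm\le CK^{-1/(L-1)}$, so $|\xi_i|\le C$.

Put $\zeta_t^+=\mathrm{dist}(A_t^*,\mathcal C^+)$ and $\zeta_t^-=\mathrm{dist}(B_t^*,\mathcal C^-)$. By (7),
$$E_t^+\le C\Big(2^{-R}+\rho(w)+\max_{0\le s\le t}\zeta_s^+\Big),\qquad E_t^-\le C\Big(2^{-R}+\rho(w')+\max_{t\le s\le \ell}\zeta_s^-\Big).$$
Using $\min(y,y')^2\le yy'$, we obtain
$$\xi_i^2\le Cn^2\Big(4^{-R}+\rho(w)^2+\rho(w')^2+\sum_{s\le s'}\zeta_s^+\zeta_{s'}^-\Big),$$
where $s,s'$ range over all block boundaries of periods $i-1$ and $i$.

For $s\le s'$, the variable $\zeta_s^+$ depends on the symbols before $s$, and $\zeta_{s'}^-$ on those after $s'$. By (1), $\mathbb E\zeta_s^+\zeta_{s'}^-\le CW^+(K)W^-(K)$. Hence
$$\mathbb E\xi_i^2\le K^{o(1)}\Big(W^+(K)W^-(K)+K^{-2(\chi-\eta)/(h+\eta)}\Big).\tag{17}$$

**Step 5: normalization removes the first-order error.** Consider a word $x$ whose length is that of $J$ periods. Once the alignment of the periods is fixed, a path is forced except within a bounded number of periods from the two ends. So $x$ is read by at least one and at most $O_K(1)$ paths. Each has weight
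$$P(x)\exp\Big(\sum_i\xi_i+O(J\theta^n)+O_K(1)\Big),$$
where the sum is over the interior periods of its alignment.

Split the indices into residue classes modulo 4. Hölder's inequality, (3) and $|\xi_i|\le C$ give
$$\ln\mathbb Ee^{\sum_{i\le J}\xi_i}\le\frac J4\ln\big[(1+C\theta^n)\,\mathbb Ee^{4\xi_1}\big]\le J\big(\mathbb E\xi_1+C\,\mathbb E\xi_1^2+C\theta^n\big).$$
The spectral radius is the growth rate of the total weight of all paths. Per period, its logarithm is therefore at most $\mathbb E\xi_1+C\mathbb E\xi_1^2+C\theta^n$. The mean log-weight of the best path is at least $-ndh+\mathbb E\xi_1-C\theta^n$ per period.

The terms $\mathbb E\xi_1$ cancel in (15), leaving $\Delta(K^{1+o(1)})\le C(\mathbb E\xi_1^2+\theta^n)$. Use (17) and the monotonicity of $\Delta$, and let $\eta\to0$. ∎

## 7 Hidden Markov Models with Separated Symbols

### 7.1 Definition

Call the source *separated* if all $2\times2$ minors of $\mathbb P$ are nonzero and have the same sign, and
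$$\frac{\pi(x|s)\,\pi(x'|s')}{\pi(x'|s)\,\pi(x|s')}>\Big(\frac{\max\mathbb P}{\min\mathbb P}\Big)^2\qquad(x<x',\ s<s').\tag{18}$$
The maximum and minimum are over the entries of $\mathbb P$. This is an open condition. It is satisfied for any $L$ and $M$ by $\mathbb P_{ss'}\propto e^{ss'}$ and $\pi(x|s)\propto e^{Cxs}$ with $C$ large.

For a separated source the entries of each $\wedge^2T_x$ have one strict sign. Write $\lambda_1,\lambda_2$ for the two eigenvalues of largest modulus. Then
$$\rho(uv)\asymp\rho(u)\rho(v),\qquad P(w)\asymp\lambda_1(T_w),\qquad P(w)\rho(w)\asymp|\lambda_2(T_w)|.$$
The sum in (10) is therefore $\asymp\Lambda(s,t)^n$, and $q_1$ is characterized by
$$\sum_{|w|=n}|\lambda_2(T_w)|^{q_1}\asymp1.$$

Suppose $u_0,u_0'$ end in different symbols. The entries of any $a\mathbb P$ differ by a factor at most $\max\mathbb P/\min\mathbb P$. So (18) shows that the entries of $a(u_0)\wedge a(u_0')$ have one sign and are bounded away from zero. The entries of any $b(v)$ obey the same ratio bound, and $\wedge^2\mathbb P$ has one sign. So the same holds for $b(v_0)\wedge b(v_0')$ when $v_0,v_0'$ begin with different symbols.

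Now let $u\ne u'$ have equal length and longest common suffix $w$. Let $v\ne v'$ have equal length and longest common prefix $w'$. Inserting $\wedge^2T_{ww'}$ between the two exterior products above, we get from (4)
$$|\kappa(u,u';v,v')|\asymp\rho(w)\rho(w').\tag{19}$$

### 7.2 Solution of the Model

**Theorem 2.** *For a separated source, $\gamma^\pm=1/q_1-1$ and*
$$\Delta(K)=K^{-2(1/q_1-1)+o(1)},\qquad\Delta_{\rm pr}(K)=K^{-(1/q_2-1)+o(1)}.$$
*Moreover $2(1/q_1-1)>1/q_2-1$, unless $\ln|\lambda_2(T_w)|/\ln\lambda_1(T_w)$ is the same for all nonempty words $w$. This exception never occurs for $L=2$.*

The formulas for $\gamma^\pm$ and $\Delta_{\rm pr}$ follow by the standard quantization arguments of [10, 11]. The new statement is the one about $\Delta$.

*Proof.* **Upper bounds.** For $i=1,2$ and small $t$, let $\mathcal W$ consist of the shortest suffixes of infinite pasts with $P(w)\rho(w)^i\le t$. Each has $P\rho^i\ge ct$ and length $O(\ln(1/t))$. Since $\sum_{|w|=n}(P\rho^i)^{q_i}\le C$, we get $|\mathcal W|\le Ct^{-q_i}\ln(1/t)$. The codebook $\mathcal C=\{a(w):w\in\mathcal W\}$ satisfies
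$$\mathbb E\,\mathrm{dist}(A_0^*,\mathcal C)^i\le Ct|\mathcal W|.$$
For $i=2$, Eq. (8) gives the upper bound on $\Delta_{\rm pr}$. For $i=1$ we get $\gamma^+\ge1/q_1-1$, and prefixes give the same bound for $\gamma^-$.

Jensen's inequality applied to $\mathbb E[P(X_1^n)^{q_1-1}\rho(X_1^n)^{q_1}]\le C$ gives $\chi/h\ge1/q_1-1$. Proposition 3 now gives the upper bound on $\Delta$.

**Lower bounds.** Sort the words of a large length $l$ into $O(l^2)$ classes by the dyadic sizes of $P$ and $\rho$. Some class $\mathcal U$ has $m$ words with $P\in[\omega,2\omega]$, $\rho\in[r,2r]$ and $m(\omega r^i)^{q_i}\ge c/l^2$. By (2), $m$ grows exponentially in $l$. Hence
$$\frac{-\ln(\omega r^i)}{\ln m}\le\frac1{q_i}+o(1)\qquad(l\to\infty).\tag{20}$$

Take $i=1$. Let $G^+$ be the words that end with $k$ members of $\mathcal U$, and $G^-$ those that begin with $k$ members. Let $\delta^+$ be $\rho$ of the longest common suffix and $\delta^-$ be $\rho$ of the longest common prefix, both set to zero for equal words.

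By (1), $P(G^\pm)\ge(cm\omega)^k$. Under $P^+$, any given choice of the last $j$ members has probability at most $(C/m)^j$. Two words that differ within these members have $\delta^+\ge(cr)^j$. The same holds for $G^-$. By (19), Lemma 2 applies with $cm,c\omega,cr$, where $c$ does not depend on $l$. Eq. (20) gives the lower bound on $\Delta$.

Next take $i=2$, and let $k$ be least with $m^k\ge2K$. Apply (19) with $v=1$, $v'=2$. Pasts ending in different elements of $\mathcal U^k$ have next-symbol laws at least $(cr)^k$ apart. So for at least half of these elements, the law is at distance at least $(cr)^k/2$ from all $K$ outputs of a predictor. Pinsker's inequality gives $\Delta_{\rm pr}(K)\ge c(cm\omega r^2)^k$, and (20) gives the exponent.

The same count with $i=1$, applied to the filters, gives $W^\pm(K)\ge c(cm\omega r)^k$. Hence $\gamma^\pm=1/q_1-1$.

**Comparison.** Products of positive matrices contract projectively. So $\ln P$ and $\ln\rho$ are, up to bounded errors, Birkhoff sums of Hölder functions on the full shift, and $\ln\Lambda$ is their pressure. Pressure is strictly convex along a segment unless the two end potentials differ by a coboundary and a constant [15].

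The function $\ln\Lambda$ vanishes at $(1,0)$ and at $(q_2,2q_2)$. The segment between these points meets the diagonal at $s=2q_2/(1+q_2)$. Strict convexity gives $\Lambda(s,s)<1$, hence $q_1<s$. This is the claimed inequality.

If convexity is not strict, then $P(w)\asymp(P(w)\rho(w)^2)^{q_2}$. Applying this to powers of $w$ gives $\lambda_1(T_w)^{1+q_2}=|\lambda_2(T_w)|^{2q_2}$, which is the stated exception. For $L=2$ it would make $\lambda_1(T_w)$ a fixed power of $|\det T_w|$, and hence multiplicative. But
$$\lim_n\frac{\lambda_1(T_1^nT_2^n)}{\lambda_1(T_1)^n\lambda_1(T_2)^n}=\lim_ne^{-\kappa(1^n,2^n;1^n,2^n)},$$
which differs from $1$ by (19). ∎

## 8 The Two-State Scenario

### 8.1 Arbitrary Noise

For two states we can dispense with separation. Identify a forward filter with its first coordinate in $[0,1]$, and let $\nu$ be the law of $A_0^*$.

A two-state chain is reversible. Writing $\bar v$ for the reversed word, we have $P(\bar v)=P(v)$ and $p_s\,b(v)_s=(a(\bar v)\mathbb P)_s$. Hence $\gamma^+=\gamma^-=:\gamma$, and
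$$|\kappa(u,u';v,v')|\asymp|a(u)-a(u')|\,|a(\bar v)-a(\bar v')|.\tag{21}$$
Since $\rho(w)=|\det T_w|/P(w)^2$, we also have
$$\rho(uv)\asymp\rho(u)\rho(v),\qquad |f_w(a)-f_w(a')|\asymp\rho(w)|a-a'|.$$
A uniform grid shows that $\gamma\ge1$. For a minimal source, (14) gives $\nu(I)\le C|I|^c$ for intervals $I$, so $\gamma<\infty$.

**Theorem 3.** *Every minimal two-state source has $\Delta(K)\ge K^{-2\gamma-o(1)}$. For every $\mathbb P$ and Lebesgue-almost every choice of emission probabilities,*
$$\Delta(K)=K^{-2\gamma+o(1)}.$$

*Proof.* **Lower bound.** We use adaptive dyadic partitions, as in [12]. Call a dyadic interval $I$ *heavy* if $\nu(I)|I|>t$, and let $H(t)$ count the heavy intervals. For $t<1$ the maximal non-heavy intervals partition $[0,1)$ and number at most $2H(t)$. So $W^+(2H(t))\le CtH(t)$.

Fix $0<q<1/(1+\gamma)$. There are arbitrarily small $t$ with $H(t)>t^{-q}$, since otherwise $\gamma\ge1/q-1$. Heavy intervals are longer than $t$. So for such $t$, at least $ct^{-q}/\ln(1/t)$ of them share one length $r<1$.

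Let $\mathcal W$ consist of the shortest suffixes $w$ of infinite pasts with $|f_w([0,1])|\le r$. There is $c_1\in(0,1)$, independent of $r$, such that
$$|f_w(a)-f_w(a')|\ge c_1r|a-a'|\qquad(w\in\mathcal W).$$
Group these words into classes by the dyadic interval of length $r$ that contains $a(w)$. Each heavy interval of length $r$, or one of its two neighbours, carries a class of probability above $t/(3r)$. Sorting the classes by dyadic size, we find $m$ classes with probabilities in $[\omega,2\omega]$, where
$$m\ge ct^{-q}/\ln^2(1/t),\qquad\omega r\ge t/3.\tag{22}$$
Let $\mathcal U$ be their union.

Let $G^+$ consist of the words ending in $w_k\cdots w_1$ with all $w_i\in\mathcal U$. This parsing is unique. By (1), $P(G^+)\ge(cm\omega)^k$. Also, under $P^+$ the law of $(w_1,\dots,w_j)$ is at most $C^j$ times that of independent draws from $P(\cdot\,|\mathcal U)$.

For independent draws, we claim that $f_{w_1}\circ\dots\circ f_{w_j}([0,1])$ meets a given interval $I$ of length at most $(c_1r)^j$ with probability at most $(8/m)^j$. Indeed, $a(w_1)$ must lie within $r$ of $I$. This allows at most four classes, of total conditional probability at most $8/m$. The interval $f_{w_1}^{-1}(I)$ has length at most $(c_1r)^{j-1}$, and the claim follows by induction.

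Put $\delta^+(u,u')=2|a(u)-a(u')|$, and obtain $G^-$ and $\delta^-$ by reversal. By (21), Lemma 2 applies with $cm,c\omega,c_1r$, where $c$ does not depend on $t$. By (22), its exponent $\sigma$ is at most $1/q-1+o(1)$ as $t\to0$. Let $q\uparrow1/(1+\gamma)$.

**Upper bound.** The Supplementary Material shows that $\gamma\le\max(1,\chi/h)$ for almost every choice of emissions. If $\gamma\le\chi/h$, use Proposition 3. Otherwise $\gamma=1$, and the upper bound of Theorem 1 suffices. ∎

### 8.2 The Binary Symmetric Model

Let the hidden state flip with probability $\alpha<\frac12$ and be misread with probability $\epsilon$. The source is separated when $\epsilon<\alpha$.

Put $D=\det T_x=(1-2\alpha)\epsilon(1-\epsilon)$. For words of length $n$, $P\rho=D^n/P$ and $P\rho^2=D^{2n}/P^3$. The conditional law of each symbol is within $O(\epsilon)$ of the noiseless one, so for small $s\ge0$,
$$\ln\Lambda(-s,0)=\ln2-\tfrac s2\ln[\alpha(1-\alpha)]+O(s^2+s\epsilon).$$
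Solving for $q_1$ and $q_2$ as $\epsilon\to0$, with $\alpha$ fixed, gives the exponents
$$\text{Viterbi:}\quad\log_2\frac{\alpha(1-\alpha)}{4D^2}+o(1),\qquad\text{predictors:}\quad\log_2\frac{[\alpha(1-\alpha)]^{3/2}}{2D^2}+o(1).$$
Their difference tends to $-\frac12\log_2[4\alpha(1-\alpha)]$. For slowly switching sources, the advantage of the Viterbi model is thus an arbitrarily large power of $K$.

## 9 Summary

We have determined how the optimal VT objective approaches the ML objective as hidden states are added. At $\beta=1$ the gap closes at the true model size. At every $\beta>1$, for a generic source, it stays positive and decays polynomially. So whatever sparsity VT may produce among the transitions, it does not select a finite number of states. The extra states are best used to describe the past at some times and the future at others, and this is why the mean quantization error determines the rate.

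These results concern the global optimum with infinite data. They say nothing about whether the VT iteration finds it. They assume positive emissions, and so do not cover the unambiguous-symbol models of [1]. The exact exponent remains open for non-separated sources with three or more states, and for the exceptional null set in Theorem 3.

## Supplementary Material

Here we prove the inequality $\gamma\le\max(1,\chi/h)$ used in Theorem 3. Let $L=2$. Say that the source has *exponential separation* if, for some $c>0$,
$$\sup_{[0,1]}|f_u-f_v|\ge c^n\quad\text{for all distinct words }u,v\text{ of length }n.\tag{23}$$
We show that (23) implies the inequality, and that it holds almost everywhere.

### A. Exponential separation implies the inequality

We use Theorem 1.1 of Hochman and Solomyak [16]:

> Let a finitely supported law on $SL_2(\mathbb R)$ generate an unbounded group that preserves no finite set of directions. Suppose that distinct products of $n$ matrices from its support are at distance at least $c^n$. Then its stationary measure on the projective line is exact dimensional, of dimension $\min(1,h_{\rm RW}/2\lambda)$. Here $\lambda$ is the Lyapunov exponent and $h_{\rm RW}$ is the entropy per step of the random product.

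Take an even $d$. Apply the theorem to the transposes of $T_z/\sqrt{\det T_z}$, $|z|=d$, with probabilities $P(z)$. The distance condition follows from (23). The matrices are hyperbolic, so the group is unbounded.

By (23), the symbols $1$ and $2$ have different likelihood ratios. If $y$ were a common left eigenvector of $T_1$ and $T_2$, then $y\mathbb P$, and hence $y$, would lie on a coordinate axis. This contradicts the positivity of $\mathbb P$. So the hyperbolic matrices $T_1^d$ and $T_2^d$ have no common fixed direction, and no finite set of directions is preserved.

Products of equal length are distinct, so $h_{\rm RW}=dh+o(d)$. Moreover,
$$2\ln\|T_w\|-\ln|\det T_w|=-\ln\rho(w)+O(1),$$
and $\rho$ is multiplicative up to constants. So $2\lambda=d\chi+o(d)$. The stationary measure $\nu_d$ therefore satisfies
$$\dim\nu_d\to\min(1,h/\chi)\qquad(d\to\infty).$$

Take $0<s<\dim\nu_d$ and $r=K^{-1/s}$. By exact dimensionality and Egorov's theorem, for large $K$ any $K$ intervals of radius $2r$ have total $\nu_d$-measure at most $\frac12$.

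By (2), the last $k=\lceil C\ln(1/r)/d\rceil$ blocks determine the filter to within $r$. By (1), their law under $P$ is at least $c^k$ times the law of independent blocks. These constants do not depend on $d$. So for every codebook of $K$ points, $A_0^*$ is at distance at least $r$ from it with probability at least $c^k/2$.

Hence $W^+(K)\ge c\,r^{1+C/d}$ and $\gamma\le(1+C/d)/s$. Let $s\uparrow\dim\nu_d$, and then $d\to\infty$.

### B. Exponential separation holds almost everywhere

The argument is of the kind used for analytic families in [17]. In the log-odds coordinate $y$, the map $f_x$ becomes $y\mapsto l_x+\varphi(y)$, where
$$l_x=\ln\frac{\pi(x|1)}{\pi(x|2)},\qquad\varphi(y)=\ln\frac{\mathbb P_{11}e^y+\mathbb P_{21}}{\mathbb P_{12}e^y+\mathbb P_{22}}.$$
On a thin strip around the real axis, $\varphi$ is bounded and holomorphic with $\sup|\varphi'|<1$. On the real axis $\varphi'$ does not vanish.

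Fix a vector $l$ with distinct coordinates, and consider the maps $y\mapsto tl_x+\varphi(y)$. For words $u,v$ of length $n$ with different last symbols, let $D_{uv}(t)$ be the difference of the images of $0$ under the two compositions. Choose $t_1$ so large that $|D_{uv}(t_1)|\ge1$ for all such pairs.

For $t$ in a thin complex rectangle around $[0,t_1]$, all the maps preserve the strip. So the functions $D_{uv}$ are holomorphic and uniformly bounded there. By the theorems of Montel and Hurwitz, near $[0,t_1]$ each of them is a monic polynomial of bounded degree times a function bounded away from zero, with uniform bounds. Consequently
$$\mathrm{Leb}\{t\in[0,t_1]:|D_{uv}(t)|<\varepsilon\}\le C\varepsilon^c .$$

There are at most $M^{2n}$ pairs of length $n$. By the Borel–Cantelli lemma, for almost every $t$ we have $|D_{uv}(t)|\ge c(t)^n$ for all of them, with $c(t)>0$. Appending a common suffix shrinks the difference by at most a constant factor per symbol, because $|\varphi'|$ is bounded below on bounded sets. As $t_1$ can be arbitrarily large, (23) holds for almost every $t>0$.

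Polar coordinates now give (23) for almost every $l\in\mathbb R^M$. Finally, consider the map from emission probabilities to $l$. The image of its differential is $\pi(\cdot|1)^\perp+\pi(\cdot|2)^\perp$, which is $\mathbb R^M$ whenever the two emission laws differ. Preimages of null sets are therefore null, and (23) holds for almost every choice of emissions. ∎
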